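\documentclass[12pt,leqno]{amsart}

\usepackage{amssymb, amsmath, amsfonts}

\newtheorem{thm}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{cor}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{assumptions}[equation]{Assumptions}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\PX}{\mathcal{P}_{\X}}
\newcommand{\PY}{\mathcal{P}_{\Y}}
\newcommand{\PZ}{\mathcal{P}_{\Z}}
\newcommand{\PZX}{\mathcal{P}_{\Z\times\X}}
\newcommand{\CX}{C_{\X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Transport costs as rate functions]
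{A short proof that optimal transport costs are large deviation rate functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
L\'eonard showed that the empirical measure of many independent particles with a
small noise satisfies a doubly indexed large deviation principle, governed by an
optimal transport cost. We give a short proof of this theorem on arbitrary Polish
spaces, under its original assumptions. A union bound over a finite net compares the
Laplace functionals of the system with a deterministic minimization problem,
uniformly in the number of particles. Both large deviation bounds and the Kantorovich
duality are derived from this one estimate. Relative entropy, Sanov's theorem and
$\Gamma$-convergence are not needed.
\end{abstract}

\maketitle

\section{Introduction}

This note gives a direct proof of the main theorem of L\'eonard's article \cite{Leo07}.

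\subsection{The transport problem}
Consider two probability measures $\mu$ and $Q$ on Polish spaces $\Z$ and $\X$, and
suppose that the price of moving a unit of mass from $z$ to $x$ is
$J_z(x)\in[0,\infty]$. Write $\Pi(\mu,Q)$ for the set of probability measures on
$\Z\times\X$ whose marginals are $\mu$ and $Q$. The value of the Monge-Kantorovich
problem is
\begin{equation}\label{eq-I}
I(Q)=\inf_{q\in\Pi(\mu,Q)}\int_{\Z\times\X}J_z(x)\,q(dz\,dx).
\end{equation}

\subsection{Which particle system?}
Start $n$ independent particles from deterministic sites whose empirical distribution
is close to $\mu$. A particle started at $z$ has law $P^k_z$, and as $k\to\infty$
these laws satisfy a large deviation principle (LDP) with rate function $J_z$. For
example, the Gaussian law on $\R^d$ with mean $z$ and covariance $\mathrm{Id}/k$ gives
$J_z(x)=|x-z|^2/2$. L\'eonard's theorem says that the empirical measure of the
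particles is found near $Q$ with a probability of order $e^{-knI(Q)}$, when first $n$
and then $k$ become large.

\subsection{A rounding procedure}
Suppose that $\X$ is compact, and round the position of each particle to a point of a
finite $\eps$-net $N$. There are $|N|^n$ possible outcomes, a negligible number at
speed $kn$. A sum over all outcomes is therefore equivalent to its largest term. We
apply this observation to $\E e^{-kn\Phi}$, where $\Phi$ is a Lipschitz function of
the empirical measure. The Lipschitz bound turns each term into a product of $n$
one-particle integrals, and finding the largest product is a discrete transport
problem with a bounded continuous cost. Passing to the limit in such a problem is
easy. A general $\X$ is then embedded in the Hilbert cube.

\subsection{Some comments on the proof}
The argument of \cite{Leo07} begins with a Sanov theorem for fixed $k$, obtained by
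projective limits. It lets $k\to\infty$ by means of a $\Gamma$-convergence theorem for
convex conjugates in a weak topology, together with general results on doubly indexed
systems. It then identifies the limit through Rockafellar's interchange theorem and
several approximations. None of these steps occurs below. The only large deviation
result that we quote is Varadhan's lemma for a single particle. We need no exponential
tightness estimate, no measurable selection and no theorem of optimal transport.

The article \cite{Leo07} also contains results on the entropic approximation of
optimal plans. They are not part of its main theorem and are not discussed here.

\subsection{Literature}
For identically distributed particles, LDPs of this type go back to Dawson and
G\"artner \cite{DG94}. The $\Gamma$-convergence of normalized entropies on which
\cite{Leo07} rests was developed further in \cite{Leo12}, again by convex duality.
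Mariani \cite{Mar18} characterized LDPs by the $\Gamma$-convergence of normalized
entropies, and deduced a second order Sanov theorem for identically distributed arrays.

Several ideas used below have precedents. The negligibility of the entropy of a finite
partition is exploited in \cite{Mar18}. The replacement of a sum by its largest term,
with a transport cost as the outcome, belongs to the zero temperature analysis of
permanents by Berman \cite{Ber13} and Hultgren \cite{Hul16}; see also Rubinstein's
account \cite{Rub22}. These works are the closest to ours in method. There the sum is
given by an explicit density, whereas here it is created by rounding, and the laws
$P^k_z$ need not have densities. The passage from Laplace asymptotics to an LDP is
Bryc's method \cite[Section 4.4]{DZ}, used with Lipschitz test functions as in
\cite[Section 1.2]{DE}. Approximating a coupling by permuting a sample is a known
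device, see for instance \cite[Section 3.1]{TW11}. Compactification and Lipschitz
envelopes are classical, and the latter also appear in \cite{Leo07}. The idea of
reading the Kantorovich duality off the large deviations is L\'eonard's.

\subsection{Notation and standard tools}
For a Polish space $\X$, we write $\CX$ for the bounded continuous real functions and
$\PX$ for the Borel probability measures, with the narrow topology. The marginals of
$q\in\PZX$ are $q_\Z$ and $q_\X$, and $\Pi(\mu)=\{q\in\PZX:\ q_\Z=\mu\}$. A rate
function is \emph{good} when its sublevel sets are compact.

We use freely the basic theory of probability measures on Polish spaces
\cite[Chapters 10 and 11]{Dud}: disintegration, the portmanteau and Prokhorov theorems,
the bounded Lipschitz metric, and the almost sure narrow convergence of the empirical
measures of an i.i.d.\ sample. We also use the following four facts.

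\begin{itemize}
\item[(T1)] \emph{Varadhan's lemma} \cite[Theorem 4.3.1]{DZ}. If $(P^k)$ satisfies the
LDP in $\X$ with speed $k$ and good rate function $J$, then
$-\frac1k\log\int e^{-kf}\,dP^k\to\inf(J+f)$ for every $f\in\CX$.

\item[(T2)] \emph{The Fenchel-Moreau theorem} \cite[Lemma 4.5.8]{DZ}. If $E$ is a
Hausdorff locally convex space and $\phi:E\to[0,\infty]$ is convex and lower
semicontinuous, then $\phi(v)=\sup_{\ell\in E'}\{\inf_E(\phi+\ell)-\ell(v)\}$ for all
$v\in E$.

\item[(T3)] Every Polish space is homeomorphic to a $G_\delta$ subset of the compact
metrizable space $[0,1]^{\mathbb N}$ \cite[Theorem 4.14]{Kec}.

\item[(T4)] If lower semicontinuous functions $g_m$ on a nonempty compact space
increase to $g$, then $\min g_m\uparrow\min g$. Indeed, with $a=\sup_m\min g_m$, the
compact sets $\{g_m\le a\}$ are nonempty and nested, so they have a common point.
\end{itemize}

\subsection{Organization of the paper}
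Section \ref{sec-statement} states the theorem. Section \ref{sec-prelim} establishes a
Laplace principle when $\X$ is compact, and Section \ref{sec-main} deduces the theorem
from it. Two special cases are recorded in Section \ref{sec-appl}.

\tableofcontents

\section{Statement of the results}\label{sec-statement}

Let $\Z$ and $\X$ be Polish spaces. We are given points $z_{n,i}\in\Z$ for
$1\le i\le n$, and laws $P^k_z\in\PX$ for $k\ge1$ and $z\in\Z$.

\begin{assumptions}\label{ass}
The following conditions are in force throughout.
\begin{enumerate}
\item The measures $\mu_n=\frac1n\sum_{i=1}^n\delta_{z_{n,i}}$ converge to some $\mu$
in $\PZ$.
\item (Feller property.) For every $k$ and $f\in\CX$, the map
$z\mapsto\int f\,dP^k_z$ is continuous.
\item For every $z$, the sequence $(P^k_z)_{k\ge1}$ satisfies the LDP in $\X$ with
speed $k$ and a good rate function $J_z$.
\end{enumerate}
\end{assumptions}

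No regularity of $J_z$ in $z$ is assumed, and the LDP in (3) need not be uniform in
$z$. For each $k$ and $n$, let $X^k_{n,1},\dots,X^k_{n,n}$ be independent, with
$X^k_{n,i}$ of law $P^k_{z_{n,i}}$, and put
\[
L^k_n=\frac1n\sum_{i=1}^n\delta_{X^k_{n,i}}.
\]

\begin{definition}
The family $\{L^k_n\}$ satisfies the \emph{$(k,n)$-LDP} in $\PX$ with rate function $I$
if, for all open sets $G$ and closed sets $F$ of $\PX$,
\begin{align*}
\liminf_{k\to\infty}\liminf_{n\to\infty}\frac1{kn}\log\P(L^k_n\in G)&\ge-\inf_G I,\\
\limsup_{k\to\infty}\limsup_{n\to\infty}\frac1{kn}\log\P(L^k_n\in F)&\le-\inf_F I.
\end{align*}
\end{definition}

\begin{thm}[{\cite[Theorem 5.1]{Leo07}}]\label{thm-main}
Under Assumptions \ref{ass}, the function $J(z,x)=J_z(x)$ is Borel, so that
\eqref{eq-I} defines a function $I$ on $\PX$, and the following hold.
\begin{enumerate}
\item[(a)] $\{L^k_n\}$ satisfies the $(k,n)$-LDP in $\PX$ with the good rate function
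$I$.
\item[(b)] With $\cS f(z)=\inf_{x\in\X}\{J_z(x)+f(x)\}$, we have for all $Q\in\PX$
\[
I(Q)=\sup_{f\in\CX}\Big\{\int_\Z\cS f\,d\mu-\int_\X f\,dQ\Big\}.
\]
\item[(c)] The infimum in \eqref{eq-I} is attained whenever it is finite.
\item[(d)] Let $P^k=\int P^k_z\,\mu(dz)$. Suppose that there is a continuous map
$\beta:\X\to\Z$ such that $P^k_z=P^k(\,\cdot\mid\beta=z)$ for all $k$ and $\mu$-almost
all $z$. Then $I(Q)=\int J_{\beta(x)}(x)\,Q(dx)$ if $Q\circ\beta^{-1}=\mu$, and
$I(Q)=\infty$ otherwise.
\end{enumerate}
\end{thm}

In \cite{Leo07}, the infimum \eqref{eq-I} is written over the measurable kernels
$(\Pi_z)$ such that $\int\Pi_z\,\mu(dz)=Q$. The two forms agree by the disintegration
$q(dz\,dx)=\mu(dz)\Pi_z(dx)$. In (d) it is understood, as in \cite{Leo07}, that a law
conditioned on $\{\beta=z\}$ is carried by this set. Nothing else about the
conditioning will be used.

\section{A Laplace principle on a compact space. Preliminary results}\label{sec-prelim}

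For $f\in\CX$, set
\[
\cS^kf(z)=-\frac1k\log\int_\X e^{-kf}\,dP^k_z.
\]
The Feller property and (T1) give
\begin{equation}\label{eq-S}
\cS^kf\in C_\Z,\qquad \inf f\le\cS^kf\le\sup f,\qquad
\cS^kf\to\cS f\ \text{ pointwise.}
\end{equation}
In particular, $\cS f$ is bounded and Borel.

\emph{In the rest of this section, $\X$ is compact}, with a compatible metric $d\le1$.
Then $\PX$ is compact and is metrized by
\[
W(Q,Q')=\sup\Big\{\int f\,dQ-\int f\,dQ':\ f\text{ is $1$-Lipschitz}\Big\}.
\]
The set $\Pi(\mu)$ is closed and tight, hence compact. For
$\by=(y_1,\dots,y_n)\in\X^n$, we write
\[
L_n(\by)=\frac1n\sum_{i=1}^n\delta_{y_i},\qquad
K_n(\by)=\frac1n\sum_{i=1}^n\delta_{(z_{n,i},\,y_i)}.
\]

\subsection{Two lemmas}
For an integer $m\ge1$, applying $\cS^k$ and $\cS$ to $f=m\,d(\cdot,y)$ produces two
cost functions on $\Z\times\X$, with values in $[0,m]$:
\begin{align*}
c^k_m(z,y)&=-\frac1k\log\int_\X e^{-km\,d(x,y)}\,P^k_z(dx),\\
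c_m(z,y)&=\min_{x\in\X}\{J_z(x)+m\,d(x,y)\}.
\end{align*}
The two lemmas below are proved in Section \ref{sec-lemmas}.

\begin{lemma}\label{lem-cost}
\begin{enumerate}
\item[(a)] Each $c^k_m$ is continuous and each $c_m$ is Borel. As $k\to\infty$,
$\int c^k_m\,dq\to\int c_m\,dq$ uniformly in $q\in\Pi(\mu)$.
\item[(b)] As $m\to\infty$, $c_m$ increases pointwise to $J$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem-match}
For every $q\in\Pi(\mu)$ there are $\by^n\in\X^n$ such that $K_n(\by^n)\to q$.
\end{lemma}

By Lemma \ref{lem-cost}, $J$ is Borel, the maps $q\mapsto\int c_m\,dq$ are continuous
on $\Pi(\mu)$, and their increasing limit $q\mapsto\int J\,dq$ is lower semicontinuous
there. Since $\Pi(\mu,Q)$ is compact, the infimum in \eqref{eq-I} is attained.
Consequently $\{I\le a\}$ is the image under $q\mapsto q_\X$ of the compact set
$\{q\in\Pi(\mu):\int J\,dq\le a\}$, and $I$ is a good rate function. Mixing couplings
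shows that $I$ is convex.

\subsection{The Laplace principle}

\begin{prop}\label{prop-laplace}
Let $\Phi:\PX\to\R$ be Lipschitz for $W$, and put
\[
A^k_n(\Phi)=-\frac1{kn}\log\E\,e^{-kn\Phi(L^k_n)}.
\]
Then
\[
\lim_{k\to\infty}\limsup_{n\to\infty}\Big|A^k_n(\Phi)-\min_{\PX}(\Phi+I)\Big|=0.
\]
\end{prop}

\begin{proof}
Let $m\ge1$ be any integer such that $\Phi$ is $m$-Lipschitz. For a Borel cost
$c\ge0$ on $\Z\times\X$, define
\[
\Psi_c(q)=\Phi(q_\X)+\int c\,dq,\qquad
V_n(c)=\inf_{\by\in\X^n}\Psi_c(K_n(\by)),\qquad
V(c)=\inf_{\Pi(\mu)}\Psi_c.
\]
By the definition of $I$, we have $V(J)=\min(\Phi+I)$.

\medskip\noindent
$\bullet$ \emph{Rounding.} Let $\eps>0$, and let $N\subset\X$ be a finite set such that
every point of $\X$ is within distance $\eps$ of $N$. We claim that for all $k$ and $n$,
\begin{equation}\label{eq-key}
0\le V_n(c^k_m)-A^k_n(\Phi)\le 2m\eps+\frac{\log|N|}{k}.
\end{equation}
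For $\bx,\by\in\X^n$, put
\[
D(\bx,\by)=\frac1n\sum_{i=1}^n d(x_i,y_i),\qquad
g_\by(\bx)=\Phi(L_n(\by))+mD(\bx,\by).
\]
Since $W(L_n(\bx),L_n(\by))\le D(\bx,\by)$, we have
\[
\Phi(L_n(\bx))\le g_\by(\bx)\le\Phi(L_n(\bx))+2mD(\bx,\by).
\]
Every $\bx$ has some $\by'\in N^n$ with $D(\bx,\by')\le\eps$. Hence, for all
$\bx,\by\in\X^n$,
\begin{equation}\label{eq-pointwise}
e^{-kn\,g_\by(\bx)}\le e^{-kn\Phi(L_n(\bx))}
\le e^{2knm\eps}\sum_{\by'\in N^n}e^{-kn\,g_{\by'}(\bx)}.
\end{equation}
Let $\mathbf X=(X^k_{n,i})_{i\le n}$. By independence,
\[
\E\,e^{-kn\,g_\by(\mathbf X)}
=e^{-kn\Phi(L_n(\by))}\prod_{i=1}^n e^{-k\,c^k_m(z_{n,i},y_i)}
=\exp\big(-kn\Psi_{c^k_m}(K_n(\by))\big).
\]
Take $\bx=\mathbf X$ in \eqref{eq-pointwise}, take expectations, and optimize over
$\by$ on the left. This gives
\[
e^{-knV_n(c^k_m)}\le e^{-knA^k_n(\Phi)}\le e^{2knm\eps}\,|N|^n\,e^{-knV_n(c^k_m)},
\]
which is \eqref{eq-key}.

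\medskip\noindent
$\bullet$ \emph{The limit in $n$.} Fix $k$ and let $c=c^k_m$. The function $\Psi_c$ is
continuous on $\PZX$, so Lemma \ref{lem-match} gives $\limsup_nV_n(c)\le V(c)$.
Conversely, let $\by^n$ attain $V_n(c)$. The first marginal of $K_n(\by^n)$ is
$\mu_n\to\mu$ and $\X$ is compact. The sequence $(K_n(\by^n))$ is therefore tight, and
its limit points lie in $\Pi(\mu)$. Thus $\liminf_nV_n(c)\ge V(c)$, and
$V_n(c^k_m)\to V(c^k_m)$.

\medskip\noindent
$\bullet$ \emph{The limit in $k$.} By Lemma \ref{lem-cost}(a), $V(c^k_m)\to V(c_m)$.
Letting $n\to\infty$, then $k\to\infty$, then $\eps\to0$ in \eqref{eq-key}, we obtain
\[
\lim_{k\to\infty}\limsup_{n\to\infty}|A^k_n(\Phi)-V(c_m)|=0.
\]
Since $A^k_n(\Phi)$ does not involve $m$, the number $V(c_m)$ is the same for all large
$m$. The functions $\Psi_{c_m}$ are continuous on the compact set $\Pi(\mu)$ and
increase to $\Psi_J$. By (T4), this common value is $V(J)$.
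\end{proof}

\subsection{Proofs of the lemmas}\label{sec-lemmas}

\begin{proof}[Proof of Lemma \ref{lem-cost}]
The function $c^k_m$ is $m$-Lipschitz in $y$ by the triangle inequality, and continuous
in $z$ by \eqref{eq-S}. It is thus jointly continuous. By \eqref{eq-S} again,
$c^k_m\to c_m$ pointwise, so $c_m$ is Borel. For fixed $z$ the convergence is uniform
in $y$, because these are $m$-Lipschitz functions on a compact space. By bounded
convergence,
\[
\sup_{q\in\Pi(\mu)}\Big|\int(c^k_m-c_m)\,dq\Big|
\le\int_\Z\sup_{y\in\X}|c^k_m(z,y)-c_m(z,y)|\,\mu(dz)\longrightarrow0.
\]
The integrand is Borel, since $y$ may be restricted to a countable dense set. This
proves (a).

For (b), apply (T4) to the functions $J_z+m\,d(\cdot,y)$. Their limit equals $J_z(y)$
at $y$ and $\infty$ elsewhere.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-match}]
Let $d_\Z\le1$ be a compatible metric on $\Z$. A typical realization
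$(\zeta_i,\xi_i)_{i\ge1}$ of an i.i.d.\ sample from $q$ satisfies
$q_n:=\frac1n\sum_{i\le n}\delta_{(\zeta_i,\xi_i)}\to q$. In particular,
$\mu'_n:=(q_n)_\Z\to\mu$. Let $\sigma_n$ be a permutation of $\{1,\dots,n\}$ which
attains
\[
r_n=\min_\sigma\frac1n\sum_{i=1}^n d_\Z(z_{n,i},\zeta_{\sigma(i)}),
\]
and set $y^n_i=\xi_{\sigma_n(i)}$. If a function is $1$-Lipschitz for $d_\Z+d$, its
integrals against $K_n(\by^n)$ and $q_n$ differ by at most $r_n$. So it suffices to
show that $r_n\to0$.

Given $\eps>0$, cover $\Z$ by countably many balls with diameter at most $\eps$ and
$\mu$-null boundary. Successive differences give a partition $(B_j)$ whose cells have
the same two properties. Pair as many points $z_{n,i}$ as possible with points among
$\zeta_1,\dots,\zeta_n$ lying in the same cell, and pair the others arbitrarily. This
yields
\[
r_n\le\eps+1-\sum_j\min\{\mu_n(B_j),\mu'_n(B_j)\}.
\]
The $j$th term of the sum tends to $\mu(B_j)$, so Fatou's lemma gives
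$\limsup_nr_n\le\eps$.
\end{proof}

\section{Large deviations of the empirical measures. Main result}\label{sec-main}

We now prove Theorem \ref{thm-main}.

\subsection{Statements (a), (b) and (c) on a compact space}
Let $\X$ be compact. We saw in Section \ref{sec-prelim} that $J$ is Borel, that (c)
holds, and that $I$ is a convex good rate function. The rest follows from three choices
of $\Phi$ in Proposition \ref{prop-laplace}.

\medskip\noindent
$\bullet$ \emph{The upper bound.} Let $F\subset\PX$ be closed and nonempty, and take
$\Phi=mW(\cdot,F)$. Since $\P(L^k_n\in F)\le\E\,e^{-kn\Phi(L^k_n)}$, we get
\[
\limsup_{k\to\infty}\limsup_{n\to\infty}\frac1{kn}\log\P(L^k_n\in F)
\le-\min_{\PX}\big(I+mW(\cdot,F)\big).
\]
By (T4), the right-hand side tends to $-\min_FI$ as $m\to\infty$.

\medskip\noindent
$\bullet$ \emph{The lower bound.} Let $G\subset\PX$ be open, let $Q\in G$, and suppose
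that $I(Q)<a<\infty$. Choose $m$ so large that $\Phi=mW(\cdot,Q)$ is at least $a+1$
outside $G$. We have $\min(\Phi+I)\le I(Q)<a$. So for each large $k$, and for all $n$
large enough depending on $k$,
\[
e^{-kna}\le\E\,e^{-kn\Phi(L^k_n)}\le\P(L^k_n\in G)+e^{-kn(a+1)}.
\]
Thus $\P(L^k_n\in G)\ge\frac12e^{-kna}$ for these $k$ and $n$. Let $a\downarrow I(Q)$
and optimize over $Q\in G$. This proves (a).

\medskip\noindent
$\bullet$ \emph{The duality.} Let $f$ be Lipschitz on $\X$, and take
$\Phi(Q)=\int f\,dQ$. By independence, $A^k_n(\Phi)=\int\cS^kf\,d\mu_n$. By
\eqref{eq-S}, this tends to $\int\cS f\,d\mu$ as $n\to\infty$ and then $k\to\infty$.
Therefore
\begin{equation}\label{eq-conj}
\min_{Q\in\PX}\Big\{I(Q)+\int f\,dQ\Big\}=\int\cS f\,d\mu.
\end{equation}
Both sides are continuous in $f$ for the uniform norm, so by density \eqref{eq-conj}
holds for all $f\in\CX$. Extend $I$ by $\infty$ to the space of finite signed measures
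on $\X$, with the weak topology induced by $\CX$. The extension is convex and has
compact sublevel sets. Hence (T2) and \eqref{eq-conj} give (b).

\subsection{Statements (a), (b) and (c) on a Polish space}
By (T3), we regard $\X$ as a Borel subset and topological subspace of a compact metric
space $\Y$. The open sets of $\X$ are the traces of those of $\Y$. So, by the
portmanteau theorem, $\PX$ is the topological subspace $\{Q:Q(\X)=1\}$ of $\PY$.

Extend each $J_z$ by $\infty$ on $\Y\setminus\X$. Its sublevel sets are unchanged and
compact, so it is a good rate function on $\Y$. Continuous functions, open sets and
closed sets of $\Y$ restrict to objects of the same kind on $\X$. Assumptions \ref{ass}
therefore hold on $\Y$, and the compact case applies. In particular, $J$ is Borel. Let
$\bar I$ be the resulting rate function on $\PY$.

A coupling with finite cost is carried by $\Z\times\X$. This gives (c), and also
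\[
\bar I=I\ \text{ on }\PX,\qquad \bar I=\infty\ \text{ on }\PY\setminus\PX.
\]
So $I$ has the same compact sublevel sets as $\bar I$. Any open (or closed) subset of
$\PX$ is of the form $B\cap\PX$, with $B$ open (or closed) in $\PY$. Since
\[
\P(L^k_n\in B\cap\PX)=\P(L^k_n\in B),\qquad \inf_{B\cap\PX}I=\inf_B\bar I,
\]
statement (a) follows.

For $f\in C_\Y$, the function $\cS f$ depends only on $f|_\X$, which belongs to $\CX$.
The duality on $\Y$ thus shows that $I(Q)$ is at most the supremum in (b). For the
reverse inequality, let $f\in\CX$ and integrate $\cS f(z)-f(x)\le J_z(x)$ against any
$q\in\Pi(\mu,Q)$.

\subsection{Statement (d)}
For $\mu$-almost every $z$, the open set $\{\beta\ne z\}$ is $P^k_z$-null for all $k$.
The lower bound of the LDP for $(P^k_z)$ forces $J_z=\infty$ on this set. Hence any
$q\in\Pi(\mu,Q)$ with finite cost is carried by $\{(z,x):z=\beta(x)\}$, and so it
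equals the image $q^Q$ of $Q$ under $x\mapsto(\beta(x),x)$. Now $q^Q$ belongs to
$\Pi(\mu,Q)$ exactly when $Q\circ\beta^{-1}=\mu$, and its cost is
$\int J_{\beta(x)}(x)\,Q(dx)$. This proves (d) and completes the proof of Theorem
\ref{thm-main}. \qed

\section{Applications to optimal transport}\label{sec-appl}

Theorems 2.9 and 4.9 of \cite{Leo07} are special cases of Theorem \ref{thm-main}. The
first concerns transport on $\R^d$.

\begin{cor}
Let $\Z=\X=\R^d$ and $c(x_0,x_1)=J_{x_0}(x_1)$. Then $\{L^k_n\}$ satisfies the
$(k,n)$-LDP with the good rate function
\[
\nu\mapsto\inf_{\rho\in\Pi(\mu,\nu)}\int c\,d\rho.
\]
This applies in particular when $P^k_z$ is the law of $z+U^k$, where $(U^k)$ satisfies
the LDP with speed $k$ and a good rate function $h$. In that case
$c(x_0,x_1)=h(x_1-x_0)$.
\end{cor}

\begin{proof}
The first claim is Theorem \ref{thm-main}(a). In the second, the Feller property
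follows from dominated convergence, and $J_z=h(\cdot-z)$ by translation.
\end{proof}

The second concerns the random transport plan which links the starting sites to the
particles.

\begin{cor}
The measures $\frac1n\sum_{i=1}^n\delta_{(z_{n,i},X^k_{n,i})}$ satisfy the $(k,n)$-LDP
in $\PZX$. The rate function is good, and equals $\int J\,dq$ for $q\in\Pi(\mu)$ and
$\infty$ otherwise.
\end{cor}

\begin{proof}
The laws $\delta_z\otimes P^k_z$ on $\Z\times\X$ have the Feller property, because
products of narrowly convergent sequences converge narrowly. They satisfy the LDP with
the good rate function equal to $J_z$ on $\{z\}\times\X$ and to $\infty$ elsewhere.
Apply Theorem \ref{thm-main}(a) and (d) to these laws, with $\beta(z,x)=z$.
\end{proof}

\end{document}
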